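# Linking bursty time series in a task-list model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one tell from timing alone that two bursty activities belong to the same person? We answer this for the task list of Vajna, Tóth and Kertész, taken infinite and run in continuous time, with any positive non-increasing priority distribution. Let $\mathcal A$ be the autocorrelation function of one task. If $\int_0^\infty\mathcal A^2=\infty$, the joint law of the time series of any finite number $k\ge2$ of tasks is singular to the product of its marginals. Otherwise the two laws are mutually absolutely continuous, so no test is free of error even on an infinite record. For power-law priorities the transition is at the interevent time exponent $\beta=3/2$. Under a logarithmic moment condition, the mutual information of the first two tasks up to time $t$ is of order $\int_0^t\mathcal A^2$. For power-law priorities above the transition this is $t^{2\beta-3}$. We also show that $k$ given tasks keep returning to the top of the list together if and only if $\int_0^\infty\mathcal A^k=\infty$.

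## 1. Introduction

A person usually leaves several records of activity at once, and each of them tends to be bursty. The interevent time distributions often decay as $t^{-\beta}$, with $\beta\approx1$ for e-mails and $\beta\approx3/2$ for letters [1]. Queuing models attribute this to competition between tasks for a single executor. Such competition should also make the different records of one person dependent. Detecting dependence from event times is a practical problem, for instance in the search for coordinated accounts [2].

Vajna, Tóth and Kertész [3] analysed a list, which they credit to Song and Wang, where a random position is chosen and its task moves to the front. They followed one task, whose events form a renewal process. For priorities decaying as $n^{-\sigma}$ they obtained $\beta=2-1/\sigma$ and the autocorrelation exponent $\alpha=2-\beta$. We follow several tasks and ask whether their time series reveal that they come from one list rather than from separate lists. The series have the same individual laws in both cases, so only their dependence can help.

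For an infinite list in continuous time, with positive non-increasing priorities, we prove that an error-free decision is possible exactly when the autocorrelation function is not square integrable. The criterion is the same for any finite number $k\ge2$ of observed tasks.

To our knowledge this question has not been studied. The closest results concern random coin tossing, where a biased coin is used at the hidden times of a renewal process with renewal sequence $u_n$. Harris and Keane [4] proved singularity to fair tossing if $\sum u_n^2=\infty$, and absolute continuity if the sum is finite and the bias is small. Levin, Pemantle and Peres [5] showed that square summability is not the exact criterion there. Here the analogous criterion is exact, with no smallness assumption. As a card shuffle, the finite list belongs to the class studied by Jonasson [6], and recurrence of the whole order of an infinite deck is treated in [7, 8]. We borrow the idea of comparing interacting and independent particles through their generators from the theory of the exclusion process [9].

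Section 2 defines the model, and section 3 determines how often several tasks are active together. Section 4 proves the dichotomy. Sections 5 and 6 state and prove a scaling law for the mutual information, under a logarithmic moment condition. Three auxiliary calculations are in the appendix.

## 2. The model

The list is infinite. Throughout, the priorities satisfy
$$w_1\ge w_2\ge\dots>0,\qquad \sum_n w_n=1,$$
and we put $Q_n=\sum_{l>n}w_l$. At each ring of a unit-rate Poisson clock a position $l$ is chosen with probability $w_l$. The task there is executed and moves to position 1, and the tasks that were ahead of it move back one place. This is the model of [3] with a random clock. We use continuous time because in discrete time two lists can act in the same step, which trivially gives them away.

Tasks are named by their initial positions. The positions $X(t)$ of $k$ observed tasks form an irreducible Markov chain on $k$-tuples of distinct positive integers. Their execution times form the *record*. We denote the law of the record by $P$, and the product of its $k$ marginals by $P^0$. Thus $P^0$ describes tasks on separate lists. As in [3], the autocorrelation function $\mathcal A(t)$ of the infinite list is the probability that task 1 is at the front at time $t$.

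A task at position $i$ waits for an exponential time $\xi_i$ of rate $Q_{i-1}$. It is then executed with probability
$$\delta_i=w_i/Q_{i-1},$$
and otherwise moves to $i+1$. Let $K$ have law $w$, with $K,\xi_1,\xi_2,\dots$ independent. The waiting time from position $i$ until execution is distributed as
$$\tau_i=\xi_i+\dots+\xi_K\quad\text{conditioned on }K\ge i. \tag{1}$$
Let $f_i$ and $S_i$ be its density and survival function. For $i=1$ this is the interevent time, and we drop the index. Appendix A.1 shows that $f_i$ is non-increasing, that $0<f_i\le S_i$, and that
$$f_i\ge(1-\delta_i)f_{i+1},\qquad S_{i+1}(t)>S_i(t)\quad(t>0). \tag{2}$$

Let $\mu_i$ be the law of the time series of a task started at $i$. These laws differ only in the distribution of the first event. Hence they are mutually equivalent, and by (2)
$$\|\mu_{i+1}-\mu_i\|=2\int(f_{i+1}-f_i)^+\le2\delta_i, \tag{3}$$
where $\|\nu\|$ is the total mass of $|\nu|$.

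Every choice of a position permutes the states of $X$. The transposed transition matrix is therefore that of the *reversed model*, in which the front task is inserted at the chosen position. Let $G_t(x,y)$ be the expected time that $X$, started at $x$, spends at $y$ before time $t$. It is also the expected time that the reversed model, started at $y$, spends at $x$. Stopping the latter at its first visit to $x$ gives
$$G_t(x,y)\le G_t(x,x). \tag{4}$$

## 3. Joint bursts

Let $p_k(t)$ be the probability that tasks $1,\dots,k$ occupy the top $k$ positions at time $t$, in any order. In particular $p_1=\mathcal A$. Define
$$n(t)=\max\Big\{n:\sum_{m=1}^{n-1}\frac1{Q_m}\le t\Big\},\qquad J_k(t)=\int_0^t n(s)^{-k}\,ds,$$
so that $J_k(\infty)=\sum_n 1/(n^kQ_n)$. The symbol $\asymp$ means that a ratio lies between two positive constants.

**Theorem 1.** *For $k\ge2$ and all $t>0$, with constants depending only on $k$,*
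$$\int_0^t p_k\;\asymp\;\int_0^t\mathcal A^k\;\asymp\;J_k(t).$$
*Any $k$ given tasks fill the top $k$ positions at arbitrarily late times with probability one if $\sum_n1/(n^kQ_n)=\infty$, and with probability zero otherwise.*

The second statement follows from the first by the Green function criterion for recurrence of an irreducible chain.

To prove the first, order $k$-sets of positions by comparing their sorted elements one by one. The smallest set is $[k]=\{1,\dots,k\}$. By appendix A.2, the evolution of a set of marked positions preserves stochastic order, both on the infinite list and on a finite list with rates $w_1,\dots,w_m$.

### 3.1. Upper bound

Call a task *active* if it is one of $1,\dots,k$ or has already been executed. The active tasks fill the top $M_t$ positions, where $M$ starts at $k$ and jumps from $m$ to $m+1$ at rate $Q_m$.

Condition on the path of $M$. Between its jumps the active tasks evolve as a finite list, and at each jump a new task is added at the front. Number the new tasks $k+1,k+2,\dots$ in order of arrival.

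Fix a $k$-set $B\subset[M_t]$ of tasks, and pair the elements of $B\setminus[k]$ with those of $[k]\setminus B$. Mark the tasks $1,\dots,k$ initially. When a task of $B\setminus[k]$ arrives, transfer its partner's mark to it. At time $t$ the marked tasks are those of $B$.

Each transfer moves a mark to position 1, so it lowers the set of marked positions. The rest of the evolution preserves order. Hence $B$ is at least as likely as $[k]$ to be on top at time $t$. Since exactly one $B$ is on top,
$$p_k(t)\le\mathbb E\binom{M_t}{k}^{-1}\le k^k\,\mathbb E M_t^{-k}. \tag{5}$$

The mean time that $M$ spends at $m$ is at most $1/Q_m$. With $N=n(t)$ and any $j\ge1$, this gives
$$\int_0^t\mathbb EM_s^{-j}\,ds\le\sum_{m<N}\frac{m^{-j}-N^{-j}}{Q_m}+tN^{-j}=J_j(t).$$
Thus $\int_0^tp_k\le k^kJ_k(t)$. The case $k=1$ of (5) and Jensen's inequality give
$$\int_0^t\mathcal A^j\le J_j(t)\qquad(j\ge1). \tag{6}$$

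### 3.2. Lower bound

We return to naming tasks by their initial positions. By order preservation, no $k$-set of tasks is more likely than $[k]$ to be on top at time $t$. So for $n\ge k$, the top $k$ tasks all have names at most $n$ with probability at most $n^kp_k(t)$.

A task with a larger name stays behind position $n$ until its first execution. Such first executions therefore occur at total rate at most $Q_n$, and each restarts the task at position 1. By (4) and (6), the expected number of these tasks in the top $k$ positions at time $t$ is at most
$$Q_n\sum_{l\le k}G_t(1,l)\le kQ_nJ_1(t).$$
Consequently, for every $k\ge1$ and $n\ge k$,
$$p_k(t)\ge n^{-k}\big(1-kQ_nJ_1(t)\big). \tag{7}$$

Now let $k\ge2$, fix $\Lambda\ge1$, and take $n=k\,n(\Lambda t)$. The definition of $n(\cdot)$ gives $Q_n\le Q_{n(\Lambda t)}\le n(\Lambda t)/(\Lambda t)$.

If $kQ_nJ_1(t)\le1/2$, then by (7) both $p_k(t)$ and $\mathcal A(t)^k$ are at least $(2n)^{-k}$. Otherwise $1/n(\Lambda t)\le2kJ_1(t)/(\Lambda t)$. In either case, for $\varphi=p_k$ or $\varphi=\mathcal A^k$,
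$$n(\Lambda t)^{-k}\le(2k)^k\Big[\varphi(t)+\Lambda^{-k}\big(J_1(t)/t\big)^k\Big].$$

Integrate over $[0,T]$. The left side gives $J_k(\Lambda T)/\Lambda\ge J_k(T)/\Lambda$. On the right, Hardy's inequality gives
$$\int_0^T\big(J_1(t)/t\big)^kdt\le\Big(\frac k{k-1}\Big)^kJ_k(T)\le4J_k(T).$$
Choosing $\Lambda^{k-1}=8(2k)^k$, we obtain $J_k(T)\le2\Lambda(2k)^k\int_0^T\varphi$. This proves Theorem 1. ∎

## 4. One list or separate lists

**Theorem 2.** *Observe any $k$ distinct tasks, $2\le k<\infty$. If $\int_0^\infty\mathcal A^2=\infty$, equivalently $\sum_n1/(n^2Q_n)=\infty$, then $P$ and $P^0$ are mutually singular. Otherwise they are mutually absolutely continuous.*

By Theorem 1, these are the cases in which the chain of two positions is recurrent and transient, respectively.

### 4.1. The recurrent case

It suffices to use two tasks, $a$ and $b$. By (2) we can fix $\varepsilon\in(0,1)$ such that
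$$r_0:=S(1)/S(\varepsilon)<r_1:=S_2(1).$$
An *encounter* is an execution of $a$ that follows an execution of $b$ by at most $\varepsilon$. The first encounter starts a *trial*. Each later trial starts at the first encounter at least one time unit after the start of the previous trial. A trial *succeeds* if $b$ is not executed in the following time unit. All of this can be read from the record.

On a common list, $b$ is at position 2 or beyond when a trial starts. By (2), the probability of success given the past is at least $r_1$. On separate lists it equals $S(u+1)/S(u)\le r_0$, where $u\le\varepsilon$ is the time since the last execution of $b$.

Whenever $a$ and $b$ occupy the top two positions, an encounter follows within one time unit with probability at least some $c_0>0$. Recurrence therefore gives infinitely many trials $P$-almost surely. By the strong law for bounded martingale differences, their lower frequency of success is at least $r_1$. Under $P^0$, almost surely either there are finitely many trials or the upper frequency is at most $r_0$. Hence $P\perp P^0$.

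### 4.2. Comparison of the two dynamics

Let $P^{(s)}$ be the law of the record when the tasks share a list until time $s$ and then continue from their current positions on separate lists. Thus $P^{(0)}=P^0$.

Let $F$ be a bounded measurable function of the record, and let $H_s$ be the record up to time $s$. Define $\Phi_s(h,x)$ as the mean of $F$ when $H_s=h$ and the tasks continue separately from $x\in\mathbb N^k$.

In both dynamics $(H_s,X(s))$ is a Markov jump process with bounded rates. Call the generators $L$ (common list) and $L^0$ (separate lists). The backward equation $\partial_s\Phi_s=-L^0\Phi_s$ and Dynkin's formula give
$$\int F\,dP^{(t)}-\int F\,dP^{(s)}=\mathbb E\int_s^t(L-L^0)\Phi_u\big(H_u,X(u)\big)\,du, \tag{8}$$
where $\mathbb E$ refers to the common list.

Let $D_a$ be the forward difference in the position $x_a$. Let $R_a$ be the operator that records an execution of $a$ at the current time and sets $x_a=1$. Fix a state $x$ with distinct entries and a chosen position $l$, and put
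$$E_a=\begin{cases}D_a,&x_a<l,\\ R_a-1,&x_a=l,\\0,&x_a>l.\end{cases}$$
These operators act on different tasks, so they commute. At $x$ we have $L=\sum_lw_l[\prod_a(1+E_a)-1]$ and $L^0=\sum_lw_l\sum_aE_a$. Telescoping the product twice yields
$$L-L^0=\sum_lw_l\sum_{b<c}E_bE_c\prod_{a<b}(1+E_a). \tag{9}$$

The function $\Phi_u$ is the integral of $F$ against a product of $k$ laws, one for each time series. The operator $1+E_a$ replaces one factor by another probability law. The operator $R_a-1$ replaces it by a signed measure of norm at most 2. By (3), $D_a$ replaces it by one of norm at most $2\delta_{x_a}$.

For $|F|\le1$, a pair of tasks at positions $i<j$ therefore contributes at most
$$4Q_j\delta_i\delta_j+4w_j\delta_i\le8\delta_iw_j.$$
Writing $\kappa(i,j)=\kappa(j,i)=\delta_iw_j$ for $i<j$, we obtain
$$\|P^{(t)}-P^{(s)}\|\le8\sum_{b<c}\mathbb E\int_s^t\kappa\big(X_b(u),X_c(u)\big)\,du. \tag{10}$$

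A deep choice pushes both tasks, however far apart they are. Nevertheless, the effect of this interaction on the record is summable over all pairs of positions:
$$\sum_{i<j}\kappa(i,j)=\sum_i\delta_iQ_i\le\sum_iw_i=1. \tag{11}$$

### 4.3. The transient case

By (4) and (11), a pair started at $z$ satisfies $\mathbb E\int_0^\infty\kappa\,du\le2G_\infty(z,z)<\infty$. So by (10), $P^{(s)}$ converges in total variation. Its limit is $P$, since the two laws agree up to time $s$.

Cut the record $\omega$ at time $s$ into its past $h$ and its shifted future $\omega^s$. Let $\Pi_s$ be the law of $k$ independent unit-rate Poisson processes on $[0,s]$.

Under $P^0$ the past has a positive density with respect to $\Pi_s$. Given the past, the future is a mixture of laws $\mu_{y_1}\times\dots\times\mu_{y_k}$, each equivalent to $P^0$. Hence $P^0$ is equivalent to $\Pi_s\times P^0$. Under $P^{(s)}$ the past also has a density, and the future is again such a mixture. Thus $P^{(s)}\ll P^0$, and in the limit $P\ll P^0$.

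The same holds for the common list started at any state $y$. Write $Z_y$ for the density of its record with respect to $P^0$, and $x$ for our initial state. It remains to show that $Z_x>0$ almost surely under $P^0$.

Let $m_s(h,y)$ be the joint density of $(H_s,X(s))$ on the common list. By the Markov property, the density of $P$ with respect to $\Pi_s\times P^0$ is
$$\sum_ym_s(h,y)\,Z_y(\omega^s).$$
Suppose every observed task occurs in $h$. Then $m_s(h,y)>0$ exactly when $y$ orders the tasks by their last executions in $h$, most recent first. This order is forced by the dynamics. Conversely, any gaps between the positions can be produced by executing the right numbers of fresh unobserved tasks between and after those last executions.

Under $P^0$ every task is executed at arbitrarily late times. So $\{Z_x>0\}$ coincides $P^0$-almost surely with the following tail event: all tasks are executed at arbitrarily late times, and for all large integers $s$ we have $Z_y(\omega^s)>0$ for some $y$ ordered by the last executions before $s$.

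Finally, $P^0$ has a trivial tail. Orey's theorem [10] says that the $n$-step laws of an irreducible aperiodic recurrent chain from any two starting points merge in total variation. It applies to one task at integer times, and the conclusion passes to $k$ independent tasks. The probability of a tail event given the past and the positions at time $s$ is therefore constant. The event is independent of every $H_s$, so it has probability 0 or 1.

Since $Z_x$ has mean one, $P^0(Z_x>0)=1$. This proves Theorem 2. ∎

## 5. Mutual information

Let $I(t)$ be the mutual information between the time series of tasks 1 and 2 on $[0,t]$. It is the expected log-likelihood ratio in favour of a common list, so it measures how fast evidence accumulates.

**Theorem 3.** *If $\sum_nw_n(\log n)^4<\infty$, then for $t\ge3$, with constants depending on $w$,*
$$I(t)\asymp\int_0^t\mathcal A(s)^2\,ds. \tag{12}$$
*The lower bound holds without the moment condition.*

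The condition covers the three families considered in [3].

### 5.1. Power-law decaying priorities

Let $w_n\asymp n^{-\sigma}$ with $\sigma>1$, and put $\beta=2-1/\sigma$ as in [3]. Then $n(t)\asymp t^{1/\sigma}$ for $t\ge1$, and Theorems 1 and 3 give
$$I(t)\asymp\begin{cases}1,&1<\beta<3/2,\\ \log t,&\beta=3/2,\\ t^{2\beta-3},&3/2<\beta<2.\end{cases}$$
By Theorem 2, error-free linking is possible exactly when $\beta\ge3/2$. By Theorem 1, $k$ tasks keep meeting at the top exactly when $\beta\ge2-1/k$.

### 5.2. Exponential and stretched exponential priorities

If $Q_n\asymp e^{-\lambda n^\nu}$ with $\lambda,\nu>0$, then $n(t)\asymp(\log t)^{1/\nu}$ for $t\ge3$. Hence $I(t)\asymp t/(\log t)^{2/\nu}$, and every finite group of tasks keeps meeting at the top.

## 6. Proof of the scaling law

By Theorem 1 it suffices to compare $I(t)$ with $\int_0^tp_2$ or with $J_2(t)$.

### 6.1. Lower bound

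Use the trials of section 4.1 that start by time $t-1$, and let $T$ be their number. Score $\log(r_1/r_0)$ for each success and $\log\frac{1-r_1}{1-r_0}$ for each failure. Call the total score $F$.

The bounds on the success probabilities give $\int e^F\,dP^0\le1$ and $\mathbb EF\ge d\,\mathbb ET$, where
$$d=r_1\log\frac{r_1}{r_0}+(1-r_1)\log\frac{1-r_1}{1-r_0}>0.$$
The variational inequality $I(t)\ge\mathbb EF-\log\int e^FdP^0$ then yields $I(t)\ge d\,\mathbb ET$.

For $s\le t-2$, there is an encounter in $(s,s+1]$ with probability at least $c_0p_2(s)$. In that event a trial starts in $(s-1,s+1]$. Integrating over $s$ gives $2\,\mathbb ET\ge c_0\int_0^{t-2}p_2$. Since $J_2$ is concave, $J_2(t-2)\ge J_2(t)/3$ for $t\ge3$, and the lower bound follows.

### 6.2. Upper bound

Let $\rho_a$ and $\eta_a$ be the intensities of task $a$, given the past record, under $P$ and $P^0$. We take predictable versions with values in $[0,1]$. Before the first event of $a$ we have $\eta_a=f_a/S_a$. Afterwards $\eta_a=f(z)/S(z)$, where the *age* $z$ is the time since its last event.

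The likelihood formula for point processes [11] gives
$$I(t)=\sum_{a=1}^2\mathbb E\int_0^t\Big(\rho_a\log\frac{\rho_a}{\eta_a}-\rho_a+\eta_a\Big)du. \tag{13}$$
Fix $a$, let $b$ be the other task, and drop the index from $\rho$ and $\eta$.

The integrand is at most $\rho\log(1/\eta)+\eta$. The time before the first event of $a$ therefore contributes at most $\mathbb E\log(1/f_a(\tau_a))+1$. This is finite by appendix A.3.

For the remaining time, set $\theta=\log^+(\rho/\eta)-\mathbf 1_{\{\rho<\eta\}}$. Put $\theta=0$ up to and including the first event of $a$, and after time $t$. Between that event and $t$, the integrand of (13) is at most $\theta(\rho-\eta)$. So it suffices to bound $\mathbb EF$, where
$$F=\int\theta\,(dN_a-\eta\,du)$$
and $N_a$ counts the events of $a$.

This $F$ has mean zero under $P^0$ and depends only on $H_t$. Hence $\mathbb EF$ is the right side of (8) with $s=0$. That formula extends to $F$ by truncation, since $\theta$ is bounded for fixed $t$ and the jump rates are bounded. For two tasks, with $u$ ahead of $v$, formula (9) reads
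$$L-L^0=Q_{x_v}D_uD_v+w_{x_v}D_u(R_v-1). \tag{14}$$

**Estimating the integrand.** Continue the tasks separately from time $s$, and split $F$ into three parts.

- The part up to time $s$ does not depend on the positions, so it is annihilated by the factor $D_u$ in (14).
- The part after the next event of $a$ has mean zero, because from then on $\eta$ is the true intensity of $a$. In particular $D_bR_a\Phi_s=0$.
- The middle part, which we call $\Psi$, vanishes if $a$ has not been executed by time $s$.

Suppose that $a$ has age $z$ at time $s$, and that its next event comes after a further time $r$. Since $f$ is non-increasing and $f\le S$, on this interval $\eta\ge f(z+r)$ and $\int\eta\le\log(1/f(z+r))$. Therefore
$$|\Psi|\le g(z+r),\qquad g=\big(1+\log(1/f)\big)^2.$$

Put $\gamma_m(z)=\mathbb E\,g(z+\tau_m)$. By (2), $(f_{m+1}-f_m)^+\le(w_m/Q_m)f_m$. The function $g$ is non-decreasing and $\tau_{m+1}$ stochastically dominates $\tau_m$, so against $g$ the negative part of $f_{m+1}-f_m$ weighs no more than the positive part. Thus
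$$\int g(z+r)\,|f_{m+1}(r)-f_m(r)|\,dr\le2\frac{w_m}{Q_m}\gamma_m(z).$$

Let $a$ be at position $m$ and $b$ at position $n$. In (14) use the last estimate for $D_a$, and the norm bounds $2\delta_n$ for $D_b$ and $2$ for $R_b-1$. This gives
$$|(L-L^0)\Phi_s|\le8\,q(m,n)\,\gamma_m(z),\qquad q(m,n)=\begin{cases}w_mw_n/Q_m,&n>m,\\ w_m\delta_n,&n<m.\end{cases} \tag{15}$$
Since $\delta_n\le\log(Q_{n-1}/Q_n)$,
$$\sum_{n\ne m}q(m,n)\le w_m\big(1+\log(1/Q_{m-1})\big). \tag{16}$$

**Averaging over the age.** Let $x=(1,2)$ be the initial state, and let $y$ be a state with $a$ at position $m$. Start the reversed model at $y$. Let $\ell$ be the time it spends at $x$ before $t$, and let $\zeta$ be the first time that $a$ is taken from the front.

Reversing the sequence of choices on $[0,s]$ turns the age $z_s$ into $\zeta$. Hence
$$\int_0^t\mathbb E\big[\gamma_m(z_s);\ X(s)=y,\ N_a(s)\ge1\big]ds\le\hat{\mathbb E}_y\big[\ell\,\gamma_m(\zeta)\big], \tag{17}$$
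where the hat denotes the reversed model. The Markov property and (4) give $\hat{\mathbb E}_y\ell^2\le2G_t(x,x)^2$.

In the reversed model a task at position $i\ge2$ advances at rate $Q_{i-1}$, and the front task is taken at rate 1. So $\zeta$ is distributed as $\xi_1+\dots+\xi_m$.

By (1), the sum of $\zeta$ and an independent $\tau_m$ is the interevent time conditioned on $K\ge m$, with $\xi_m$ replaced by the sum of two independent copies. This replacement multiplies the density of $\xi_m$ by $Q_{m-1}\xi_m$. By Jensen's inequality and appendix A.3,
$$\hat{\mathbb E}_y\gamma_m(\zeta)^2\le\mathbb E\big[Q_{m-1}\xi_m\,g(\tau)^2\,\big|\,K\ge m\big]\le C/Q_{m-1}.$$

Apply the Cauchy–Schwarz inequality to (17), and sum over $y$ using (15) and (16):
$$\mathbb EF\le C'G_t(x,x)\sum_mw_m\frac{1+\log(1/Q_{m-1})}{\sqrt{Q_{m-1}}}\le C'G_t(x,x)\int_0^1\frac{1+\log(1/v)}{\sqrt v}\,dv.$$
The last integral equals 6, and $G_t(x,x)\le\int_0^tp_2$. Thus $I(t)\le C''(1+\int_0^tp_2)$. The additive constant is absorbed for $t\ge3$, which proves Theorem 3. ∎

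## 7. Conclusion

In this model the autocorrelation function of one activity determines whether its dependence on another can be detected without error. Two tasks on a list are pushed by the same choices at all distances, but by (11) the visible effect is controlled by the time they spend together at the top. For power-law priorities with $\beta<3/2$ this time is finite. Every almost sure property of finitely many separate time series is then shared by time series from a common list.

Theorem 2 also applies to the extension proposed in [3], where one activity has several items on the list. If there are finitely many items and $\int_0^\infty\mathcal A^2<\infty$, the law of the resulting time series is equivalent to that of a superposition of independent delayed renewal processes.

Monotonicity of the priorities is used both in (2) and in the preservation of order, and we make no claim without it. We do not know whether the moment condition in the upper bound of Theorem 3 can be removed.

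## Appendix

### A.1. Waiting times from neighbouring positions

For one task started at $i$,
$$f_i(t)=\mathbb E\big[w_{X(t)};\ \tau_i>t\big].$$
Before execution the position can only increase, so $f_i$ is non-increasing. Clearly $0<f_i\le S_i$.

The backward equations are
$$f_i'=Q_if_{i+1}-Q_{i-1}f_i,\qquad -f_i=Q_iS_{i+1}-Q_{i-1}S_i.$$
Since $f_i'\le0$, the first gives $f_i\ge(Q_i/Q_{i-1})f_{i+1}=(1-\delta_i)f_{i+1}$. The second gives
$$Q_i\big(S_{i+1}(t)-S_i(t)\big)=\mathbb E\big[w_i-w_{X(t)};\ \tau_i>t\big].$$
This is positive for $t>0$, because $w_n\to0$ and every deeper position can be reached by time $t$. This proves (2).

### A.2. Preservation of order

The order on $k$-sets is generated by pairs $x<y$ in which $y$ is obtained from $x$ by moving one mark from $i$ to an unmarked position $i+1$. It suffices to couple one ring of the clock for such a pair so that the order is kept.

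- A position $l\notin\{i,i+1\}$ is chosen in both lists with probability $w_l$. The results again form such a pair.
- With probability $w_{i+1}$ each, the two lists choose $(i,i+1)$ or $(i+1,i)$. The results coincide.
- With the remaining probability $w_i-w_{i+1}\ge0$, both choose $i$. The results differ only in that $x$ has a mark at position 1 where $y$ has one at $i+1$.

Hence the one-step kernel preserves monotone functions, and so does the continuous-time semigroup. For a list of length $m$, treat the choices $l>m$ as idle steps.

### A.3. Logarithmic moments

If a nonnegative variable $W$ has density $\phi$, then
$$\mathbb P\big(\phi(W)<e^{-v}(1+W)^{-2}\big)\le e^{-v}\int_0^\infty(1+u)^{-2}du=e^{-v}.$$
So $\log(1/\phi(W))$ is at most $2\log(1+W)$ plus a nonnegative variable with an exponential tail.

By (1), $Y=\tau Q_{K-1}/K$ has mean at most 1. Also $\mathbb P(Q_{K-1}\le v)\le v$. In the inequality
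$$\log(1+\tau)\le\log K+\log(1/Q_{K-1})+\log(1+Y),$$
the last two terms therefore have exponential tails. It follows that
$$\sqrt{g(\tau)}\le2\log K+V,$$
where $V\ge0$ has finite moments of all orders.

The variable $Q_{m-1}\xi_m$ is a standard exponential independent of $K$. Under the hypothesis of Theorem 3, uniformly in $m$,
$$\mathbb E\big[Q_{m-1}\xi_m\,g(\tau)^2\big]\le128\,\mathbb E(\log K)^4+8\sqrt{2\,\mathbb EV^8}=:C<\infty.$$
Conditioning on $K\ge m$ costs a factor of at most $1/Q_{m-1}$.

Finally, (1) gives $\mathbb E\log(1+\tau_a)\le\mathbb E\log(1+\tau)/Q_{a-1}<\infty$. The first paragraph then shows that $\mathbb E\log(1/f_a(\tau_a))<\infty$ for $a=1,2$.

## References

[1] A. Vázquez, J. G. Oliveira, Z. Dezső, K.-I. Goh, I. Kondor and A.-L. Barabási, Modeling bursts and heavy tails in human dynamics, *Phys. Rev. E* **73** (2006) 036127.

[2] B. Smart, R. Lambiotte, T. Aoki and R. Kobayashi, Inferring temporal dependencies from social time series with the cross-correlogram, arXiv:2609.16633.

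[3] S. Vajna, B. Tóth and J. Kertész, Modelling bursty time series, *New J. Phys.* **15** (2013) 103023; arXiv:1211.1175.

[4] M. Harris and M. Keane, Random coin tossing, *Probab. Theory Related Fields* **109** (1997) 27–37.

[5] D. A. Levin, R. Pemantle and Y. Peres, A phase transition in random coin tossing, *Ann. Probab.* **29** (2001) 1637–1669.

[6] J. Jonasson, Biased random-to-top shuffling, *Ann. Appl. Probab.* **16** (2006) 1034–1058.

[7] G. F. Lawler, Recurrence and transience for a card shuffling model, *Combin. Probab. Comput.* **4** (1995) 133–142.

[8] S. Brofferio and W. Woess, On transience of card shuffling, *Proc. Amer. Math. Soc.* **129** (2001) 1513–1519.

[9] T. M. Liggett, *Interacting Particle Systems*, Springer, 1985, chapter VIII.

[10] S. Orey, An ergodic theorem for Markov chains, *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **1** (1962) 174–176.

[11] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, 1981, chapter VI.
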